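# Convex Information Discriminant Analysis: Near-Optimal Linear Features for Any Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Information discriminant analysis (IDA) and other multiclass heteroscedastic feature extraction methods rely on local search or on eigenvector heuristics. We give polynomial-time methods whose guarantees, relative to the global optimum, depend on neither the dimension nor the number of classes. Let χ be the ratio of the largest to the smallest eigenvalue among the class covariances. At any prescribed average number of features, we attain at least a fraction 1/(3 + log χ) of the optimal IDA objective. With 2χ + 1 times as many features, we attain all of it. For Gaussian classes observed repeatedly, any fixed fraction below one of the optimal Bayes error exponent is attained with O(χ) times as many features. The last two results follow from a domination theorem: every linear feature extractor, even one that is randomized or mixes observations, is matched in Fisher information by truncating a single ordered list of features, at 2χ times the cost. We also show that eigenvector heuristics can lose a factor polynomial in the dimension and that, under standard complexity assumptions, neither the averaging nor a constant-factor loss can be removed from the first result.

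**Index Terms**—Feature extraction, information discriminant analysis, Bayes error, heteroscedastic data, convex relaxation, approximation algorithms.

## 1 Introduction

Classifiers for high-dimensional data are often built on a few linear features, and their accuracy is limited by how well these are chosen. When the classes share a covariance matrix, linear discriminant analysis (LDA) ranks the directions by solving one eigenvalue problem, and the first $m$ of them maximize its criterion for every $m$. When the covariances differ, they carry information that LDA cannot see. A long line of work seeks a method that uses this information and remains both efficient and globally reliable.

*Information discriminant analysis*, due to Nenadic [1], supplies a natural objective, the μ-measure. It handles any number of classes, obeys a data processing inequality, and reduces to LDA for equal covariances. Its second-order form also appears in [2] and as the likelihood in [3]. It is maximized by local search. In the experiments of [1], restarts and annealing brought no appreciable improvement, but no bound on the distance from the global optimum was given.

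An exact solution is classical for two classes with equal means [4], and two classes with unequal means are studied in [5]. For many classes, the available methods use eigenvector surrogates [6], [7], [8], local ascent [3], [9], or class-by-class projections [10]. Data-dependent bounds are known for a related quadratic objective [11], while optimization over subspaces is NP-hard in general [12]. We know of no earlier polynomial-time method whose approximation guarantee is independent of both the dimension and the number of classes.

In this paper, we give such methods. Several ingredients are borrowed. Our first relaxation is a class average of the cost underlying the subspace robust Wasserstein distance of Paty and Cuturi [13], and its Gaussian form resembles the nonconvex nuclear-norm criterion of [14]. Its analysis uses Talagrand's triangular coupling [15]. Rounding at a random threshold is modeled on Charikar's algorithm for the densest subgraph [16]. The new point is that thresholding *eigenvalues* loses only a dimension-free factor, although the matrices involved do not commute.

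Section 2 states the problem and its obstacles. Section 3 develops a convex version of IDA. Section 4 proves the domination theorem and applies it to the μ-measure and the Bayes error. Section 5 discusses computation and limitations, and Section 6 concludes. The negative results are proved in the Appendices.

## 2 Information Discriminant Analysis and Its Limitations

Let $R\in\mathbb R^n$ be an observation whose label $\Omega$ takes $c$ values with priors $p_i>0$. Class $i$ has a density, a mean $\mathbf m_i$, and a covariance $\Sigma_i\succ0$. Let $\Sigma$ be the covariance of $R$, and let $\Sigma_W=\sum_ip_i\Sigma_i$. For a matrix $T$ with $m$ orthonormal rows, the μ-measure is

$$\mu(T)=H_g(TR)-H(TR\mid\Omega),\tag{1}$$

where $H$ is the differential entropy and $H_g$ is that of a Gaussian vector with the same covariance. For Gaussian classes,

$$\mu(T)=\frac12\Big[\log|T\Sigma T^{\mathsf T}|-\sum_ip_i\log|T\Sigma_iT^{\mathsf T}|\Big].\tag{2}$$

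We take the classes to be Gaussian except in Sections 3.1 and 3.4. Since (2) involves only moments, our results on it apply to second-order IDA whatever the true densities are. The μ-measure is independent of the coordinates, depends only on the row space of $T$, and is nondecreasing in that space [1, Theorems 1–3]. Its maximum over $m$ features is denoted by $\mu^*(m)$.

Two constants measure how much the covariances differ. Let $\kappa\ge1$ be the least number with $\Sigma\preceq\kappa\Sigma_i$ for all $i$. In any convenient coordinates, for example those with $\Sigma_W=I$, let

$$\alpha I\preceq\Sigma_i\preceq\beta I\quad\text{for all }i,\qquad\chi=\beta/\alpha.$$

When many observations are stored or transmitted, the cost is the average number of features. We therefore define an *extractor* to be a random matrix $T$ with orthonormal rows, independent of the data and known to the classifier. Its *rate* is its expected number of rows, and its *profile* is $X=\mathbb E\,T^{\mathsf T}T$. If the rate is at most $\rho\in(0,n]$, the profile lies in the convex set

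$$\mathcal X_\rho=\{X:\ 0\preceq X\preceq I,\ \operatorname{tr}X\le\rho\}.$$

Let $\bar\mu(\rho)$ be the supremum of $\mathbb E\,\mu(T)$ at rate at most $\rho$. Clearly $\bar\mu(m)\ge\mu^*(m)$.

Every $X\in\mathcal X_\rho$ is the profile of a *nested extractor*: draw $t$ uniformly from $(0,1)$ and keep the eigenvectors of $X$ whose eigenvalues exceed $t$. Let $x_1\ge\dots\ge x_n$ be the eigenvalues, put $x_{n+1}=0$, and let $T_l$ consist of the first $l$ eigenvectors. Square brackets denote averages under this extractor, as in

$$\mu[X]=\sum_{l=1}^n(x_l-x_{l+1})\,\mu(T_l).$$

The following propositions show what can be hoped for. They hold even when $\kappa$ and $\chi$ are restricted to any fixed neighborhood of 1.

**Proposition 1.** *Consider a method that, for equal means and $\Sigma=I$, ranks features by the eigenvalues of $\sum_ip_i\varphi(\Sigma_i)$, with $\varphi$ strictly convex. For infinitely many $n$, there are classes and an integer $m$ such that every randomized truncation of this ranking at rate $m$ attains only $O(n^{-1/3})\,\mu^*(m)$.*

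This covers sliced average variance estimation [6], with $\varphi(x)=(x-1)^2$, and approximate IDA [8], with $\varphi(x)=-\log x$.

**Proposition 2.** *(i) Under the exponential time hypothesis, $\mu^*(m)$ cannot be approximated within any constant factor in polynomial time. (ii) For some $\delta_0>0$, it is NP-hard to approximate $\bar\mu(\rho)$ within a factor $1+\delta_0$.*

Thus, with no extra features, a constant factor at a prescribed rate is the best kind of guarantee available. We obtain it next.

## 3 Convex Information Discriminant Analysis

Throughout this section, the coordinates are chosen so that $\mathbb ER=0$ and $\Sigma=I$. With $\mathrm{KL}$ denoting relative entropy, (1) becomes

$$\mu(T)=\sum_ip_i\,\mathrm{KL}\big(\mathrm{law}(TR\mid\Omega=i)\,\big\|\,\mathcal N(0,I_m)\big).\tag{3}$$

### 3.1 A Concave Objective Function

Call a random vector $Z$, jointly distributed with $(R,\Omega)$, *admissible* if its law given $\Omega$ is $\mathcal N(0,I_n)$. Define

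$$M_Z=\tfrac12\,\mathbb E(R-Z)(R-Z)^{\mathsf T},\qquad F(X)=\inf_Z\operatorname{tr}(XM_Z),\qquad F^*(\rho)=\max_{X\in\mathcal X_\rho}F(X).$$

The function $F$ is concave. It is also Lipschitz, because $0\preceq M_Z\preceq2I$.

Given $X$, write $R$ in the ordered eigenbasis of $X$. Let $Z_l$ be obtained by applying to $R_l$ its conditional distribution function given $(\Omega,R_1,\dots,R_{l-1})$, followed by the standard normal quantile function. Then $Z_l$ is standard normal given these variables, and they determine $Z_1,\dots,Z_{l-1}$. Hence this vector, the Knothe–Rosenblatt transform, is admissible. We denote it by $Z(X)$.

**Theorem 1 (Rounding).** *For arbitrary class densities and every $0\preceq X\preceq I$,*

$$\mu[X]\ \ge\ \operatorname{tr}(XM_{Z(X)})\ \ge\ F(X).$$

**Proof.** Talagrand's inequality in one dimension [15] states that the monotone coupling of a variable $Y$ with a standard normal $Z$ satisfies $\frac12\mathbb E(Y-Z)^2\le\mathrm{KL}(\mathrm{law}(Y)\,\|\,\mathcal N(0,1))$. Apply it to each conditional law. By (3) and the chain rule,

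$$\mu(T_l)=\sum_{a\le l}\mathbb E\,\mathrm{KL}\big(\mathrm{law}(R_a\mid\Omega,R_{<a})\,\|\,\mathcal N(0,1)\big)\ge\sum_{a\le l}\tfrac12\mathbb E(R_a-Z_a)^2=\operatorname{tr}(T_l^{\mathsf T}T_lM_{Z(X)}).$$

Multiply by $x_l-x_{l+1}$ and sum, using $\sum_l(x_l-x_{l+1})T_l^{\mathsf T}T_l=X$. □

### 3.2 The Approximation Guarantee

Let $\|\cdot\|_*$ denote the sum of the singular values, and put

$$K(\kappa)=\frac{\log\kappa-1+1/\kappa}{(1-\kappa^{-1/2})^2},\qquad K(1)=2.$$

**Theorem 2 (Approximation at Equal Rate).** *For Gaussian classes,*

$$F(X)=\operatorname{tr}X-\sum_ip_i\,\|X\Sigma_i^{1/2}\|_*.\tag{4}$$

*Maximizing (4) over $\mathcal X_\rho$ is a semidefinite program, and any maximizer $X^*$ satisfies*

$$F^*(\rho)\le\mu[X^*]\le\bar\mu(\rho)\le K(\kappa)\,F^*(\rho),\qquad K(\kappa)\le2+\log\kappa.$$

**Proof.** We have $\operatorname{tr}(XM_Z)=\operatorname{tr}X-\sum_ip_i\operatorname{tr}(X\operatorname{Cov}(R,Z\mid\Omega=i))$. The joint covariance is positive semidefinite, so this cross-covariance equals $\Sigma_i^{1/2}U_i$ for a contraction $U_i$. Every orthogonal $U_i$ is realized by $Z=U_i^{\mathsf T}\Sigma_i^{-1/2}(R-\mathbf m_i)$. Maximizing over the $U_i$ gives (4).

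The first inequality is Theorem 1, and the second holds by definition. For the third, fix $T$ and let $\lambda_{ia}\ge1/\kappa$ be the eigenvalues of $T\Sigma_iT^{\mathsf T}$. By (3),

$$\mu(T)=\frac12\sum_ip_i\Big[\|T\mathbf m_i\|^2+\sum_a(\lambda_{ia}-1-\log\lambda_{ia})\Big].$$

Two variables with variances $\lambda$ and 1 have a difference with variance at least $(\sqrt\lambda-1)^2$. Applying this in the eigenbasis of each $T\Sigma_iT^{\mathsf T}$ gives, for every admissible $Z$,

$$\operatorname{tr}(T^{\mathsf T}TM_Z)\ge\frac12\sum_ip_i\Big[\|T\mathbf m_i\|^2+\sum_a(\sqrt{\lambda_{ia}}-1)^2\Big].$$

With $u=\sqrt\lambda$, direct integration shows that

$$\frac{\lambda-1-\log\lambda}{(\sqrt\lambda-1)^2}=1+2\int_0^1\frac{t\,dt}{1-t+tu}.$$

The right side exceeds 1 and decreases in $u$, so it is at most $K(\kappa)$ for $\lambda\ge1/\kappa$. It equals 2 at $u=1$, and its derivative in $\log u$ has modulus at most $2\int_0^1u(1-t+tu)^{-2}dt=2$. Hence $K(\kappa)\le2+\log\kappa$.

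We have shown that $\mu(T)\le K(\kappa)\operatorname{tr}(T^{\mathsf T}TM_Z)$. Averaging over an extractor with profile $X$ and minimizing over $Z$ gives $\mathbb E\,\mu(T)\le K(\kappa)F(X)$. □

The factor grows slowly: $K(10)\approx3.0$, $K(100)\approx4.5$, and $K(10^4)\approx8.4$. The program also certifies an upper bound on what any $m$ features can achieve, against which a local search can be judged.

The dependence on the means can be removed. Write $\mu=\mu_B+\mu_C$, where

$$\mu_B(T)=\frac12\log\frac{|T\Sigma T^{\mathsf T}|}{|T\Sigma_WT^{\mathsf T}|},\qquad\mu_C(T)=\frac12\sum_ip_i\log\frac{|T\Sigma_WT^{\mathsf T}|}{|T\Sigma_iT^{\mathsf T}|}.\tag{5}$$

These are the μ-measures of the classes $\mathcal N(\mathbf m_i,\Sigma_W)$ and $\mathcal N(0,\Sigma_i)$, so both are nonnegative and monotone. LDA maximizes $\mu_B$ in each dimension, with decreasing increments. It therefore attains $\bar\mu_B(\rho)$ by randomizing between $\lfloor\rho\rfloor$ and $\lceil\rho\rceil$ features. Theorem 2 applies to $\mu_C$ with $\kappa\le\chi$. Since $\bar\mu\le\bar\mu_B+\bar\mu_C$, the better of the two extractors attains at least $\bar\mu(\rho)/(3+\log\chi)$.

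### 3.3 Bayes Optimality

The relaxation is exact in the two situations singled out in [1]. Let $M_0=I-\sum_ip_i\Sigma_i^{1/2}$.

**Proposition 3.** *If the covariances are equal, the rank-$m$ LDA projector maximizes $F$ over $\mathcal X_m$. In general, if $\rho=\operatorname{rank}M_0$, the unique maximizer is the projector onto the range of $M_0$, and these features have the same Bayes error as $R$.*

**Proof.** By (4), $F(X)\le\operatorname{tr}(XM_0)$, with equality if $X$ commutes with every $\Sigma_i$. For equal covariances, the LDA projector maximizes $\operatorname{tr}(XM_0)$ and commutes with $\Sigma_W$.

In general, $M_0=\frac12\sum_ip_i[(\Sigma_i^{1/2}-I)^2+\mathbf m_i\mathbf m_i^{\mathsf T}]$. Its null vectors are thus fixed by every $\Sigma_i$ and orthogonal to every $\mathbf m_i$. The projector onto its range is the unique maximizer of $\operatorname{tr}(XM_0)$, and it commutes with every $\Sigma_i$. The discarded component of $R$ is independent of the pair formed by the label and the retained component. □

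### 3.4 Non-Gaussian Classes

The nonparametric measure (1) admits a global guarantee without any evaluation of entropies. Suppose that $v=2\mathbb E\|R\|^4+2n(n+2)$ is finite. Start from $X^{(1)}=0$. At each of $N$ steps, draw a fresh labeled observation, compute $Z=Z(X^{(j)})$, and set

$$X^{(j+1)}=\operatorname{Proj}_{\mathcal X_\rho}\big(X^{(j)}+\zeta G_j\big),\qquad G_j=\tfrac12(R-Z)(R-Z)^{\mathsf T},\qquad\zeta=\sqrt{\rho/(vN)},$$

where the projection is in the Frobenius norm. For Gaussian mixture classes, $Z$ is computed from explicit one-dimensional distribution functions.

**Theorem 3 (Nonparametric IDA).** *A uniformly chosen iterate satisfies $\mathbb E\,\mu[X^{(j)}]\ge F^*(\rho)-\sqrt{\rho v/N}$. Moreover:*

*(i) $F^*(\rho)\ge\sigma^2\bar\mu_\sigma(\rho)$, where $\bar\mu_\sigma$ is the optimum for $R$ observed in independent $\mathcal N(0,\sigma^2I)$ noise.*

*(ii) If every class is a finite Gaussian mixture with component covariances at least $I/\kappa_0$, then $F^*(\rho)\ge\bar\mu(\rho)^2/(2\kappa_0\rho)$.*

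**Proof.** We use the argument of online gradient ascent [17]. Let $X^*$ maximize $F$. Projection is nonexpansive and $\|X^*\|_F^2\le\rho$, so telescoping $\|X^{(j)}-X^*\|_F^2$ gives

$$\sum_j\operatorname{tr}\big(G_j(X^*-X^{(j)})\big)\le\frac{\rho}{2\zeta}+\frac\zeta2\sum_j\|G_j\|_F^2.$$

Here $\mathbb E\|G_j\|_F^2\le v$, and the conditional mean of $G_j$ is $M=M_{Z(X^{(j)})}$. We have $\operatorname{tr}(MX^*)\ge F^*(\rho)$ by definition, and $\operatorname{tr}(MX^{(j)})\le\mu[X^{(j)}]$ by Theorem 1. The first claim follows.

For (i), add the noise to both $TR$ and $TZ$. Joint convexity of relative entropy gives $\mu_\sigma(T)\le\mathbb E\|TR-TZ\|^2/(2\sigma^2)$ for every admissible $Z$. Now average over $T$ and minimize over $Z$.

For (ii), the HWI inequality [18] bounds the relative entropy to a standard normal law by the quadratic Wasserstein distance times the square root of the relative Fisher information. By convexity, each class-conditional law of $TR$ has Fisher information at most $m\kappa_0$. Integration by parts and $\mathbb E\|TR\|^2=m$ then bound the class average of the relative Fisher information by $m\kappa_0-m$. By Cauchy–Schwarz, $\mu(T)^2\le2m\kappa_0\operatorname{tr}(T^{\mathsf T}TM_Z)$. A second application, over the random $T$, proves (ii). □

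In particular, if the best features of such a mixture model carry $b$ nats each, the iteration finds features that carry essentially $b^2/(2\kappa_0)$ nats or more each, in any dimension.

## 4 Matching the Optimal Features

We now allow more features and ask for no loss in performance. We return to coordinates in which $\alpha I\preceq\Sigma_i\preceq\beta I$.

### 4.1 Domination by Nested Features

We allow a competing extractor to mix $k$ observations, so that $T$ has $kn$ columns. For a $kn\times kn$ matrix $B$, let $\langle B\rangle$ be the average of its $k$ diagonal $n\times n$ blocks. The profile is now $X=\mathbb E\langle T^{\mathsf T}T\rangle$, and its trace is the number of features per observation.

For a covariance $W$ and a symmetric matrix $D$, write $\bar W=I_k\otimes W$ and $\bar D=I_k\otimes D$, and define

$$\Pi_W=T^{\mathsf T}(T\bar WT^{\mathsf T})^{-1}T,\qquad J_W(T)=\mathbb E\langle\Pi_W\rangle,\qquad Q_{W,D}(T)=\tfrac1k\,\mathbb E\operatorname{tr}\big[(\Pi_W\bar D)^2\big].$$

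For $k=1$, $J_W$ is the Fisher information of the features about a Gaussian mean. Likewise, $\frac12Q_{W,D}$ is their Fisher information about a change of covariance in the direction $D$.

For $\alpha I\preceq W\preceq\beta I$, put $W_0=W-\alpha I$ and define two functions of the profile alone:

$$d^{\mathsf T}\hat J_W(X)\,d=\min_z\Big\{z^{\mathsf T}W_0z+\alpha^{-1}(d-W_0z)^{\mathsf T}X(d-W_0z)\Big\},\tag{6}$$

$$\hat Q_{W,D}(X)=\min_{A+A^{\mathsf T}=D}4\operatorname{tr}\big(\hat J_W(X)\,AW^{-1}A^{\mathsf T}\big).\tag{7}$$

Both are nonnegative, nondecreasing, and concave in $X$, as these formulas show. The minimum in (6) is a parallel sum [19], namely $\hat J_W(X)=X(\alpha I+W_0X)^{-1}$. Finally, let

$$h(x)=\frac{2\chi x}{1+(2\chi-1)x}.$$

This function multiplies the odds $x/(1-x)$ by $2\chi$. In particular, $\operatorname{tr}h(X)\le2\chi\operatorname{tr}X$.

**Theorem 4 (Domination).** *Let $T$ be any extractor, on any number of observations, with profile $X$. For all $\alpha I\preceq W\preceq\beta I$ and all symmetric $D$,*

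$$J_W(T)\preceq\hat J_W(X)\preceq J_W[h(X)],\qquad Q_{W,D}(T)\le\hat Q_{W,D}(X)\le Q_{W,D}[h(X)].$$

**Proof.** We begin with the left inequalities. Let $\bar W_0=I_k\otimes W_0$. For $\bar d\in\mathbb R^{kn}$, the number $\bar d^{\mathsf T}\Pi_W\bar d$ is the maximum of $2w^{\mathsf T}\bar d-w^{\mathsf T}\bar Ww$ over $w$ in the row space of $T$. For any $\bar z$, this expression equals

$$\big[2w^{\mathsf T}\bar W_0\bar z-w^{\mathsf T}\bar W_0w\big]+\big[2w^{\mathsf T}(\bar d-\bar W_0\bar z)-\alpha\|w\|^2\big],$$

which is at most $\bar z^{\mathsf T}\bar W_0\bar z+\alpha^{-1}\|T(\bar d-\bar W_0\bar z)\|^2$. Take $\bar d=e_a\otimes d$ and $\bar z=e_a\otimes z$, and average over $a$ and $T$. This gives $J_W(T)\preceq\hat J_W(X)$.

Next, $P=\bar W^{1/2}\Pi_W\bar W^{1/2}$ is an orthogonal projector. If $A+A^{\mathsf T}=D$ and $B=I_k\otimes W^{-1/2}AW^{-1/2}$, then

$$\operatorname{tr}\big[(\Pi_W\bar D)^2\big]=\|P(B+B^{\mathsf T})P\|_F^2\le4\|PB\|_F^2=4k\operatorname{tr}\big(\langle\Pi_W\rangle AW^{-1}A^{\mathsf T}\big).$$

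Together with the bound on $J_W$, this gives $Q_{W,D}(T)\le\hat Q_{W,D}(X)$.

For the right inequalities, we may assume by continuity that $X\succ0$. Work in its ordered eigenbasis, and let $P_l=T_l^{\mathsf T}T_l$. Write $W=LL^{\mathsf T}$ with $L$ lower triangular, and put $\tilde D=L^{-1}DL^{-\mathsf T}$. The leading $l\times l$ block of $L$ is the Cholesky factor of $T_lWT_l^{\mathsf T}$. Hence $J_W(T_l)=L^{-\mathsf T}P_lL^{-1}$ and $Q_{W,D}(T_l)=\|P_l\tilde DP_l\|_F^2$. Averaging over the threshold gives

$$J_W[h(X)]=L^{-\mathsf T}h(X)L^{-1},\qquad Q_{W,D}[h(X)]=\sum_{a,b}\min\{h(x_a),h(x_b)\}\,\tilde D_{ab}^2.\tag{8}$$

The diagonal matrix $\Lambda=X^{-1}-I$ has nonnegative, nondecreasing entries $\Lambda_a$. It is therefore a nonnegative combination of the projectors $E_l=I-P_l$, $0\le l<n$. Triangularity gives $LE_l=E_lLE_l$, whence $LE_lL^{\mathsf T}\preceq E_lWE_l\preceq\beta E_l$. Thus $L\Lambda L^{\mathsf T}\preceq\beta\Lambda$, and

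$$\hat J_W(X)^{-1}=W+\alpha\Lambda\succeq L(I+\Lambda/\chi)L^{\mathsf T}.$$

It follows that $\hat J_W(X)\preceq L^{-\mathsf T}\operatorname{diag}(y_a)L^{-1}$, where $y_a=(1+\Lambda_a/\chi)^{-1}$. Since $y_a\le h(x_a)=(1+\Lambda_a/(2\chi))^{-1}$, the claim for $J_W$ follows from (8).

In (7), choose $A=L\tilde AL^{\mathsf T}$ with $\tilde A_{ab}=y_b\tilde D_{ab}/(y_a+y_b)$. Then

$$\hat Q_{W,D}(X)\le4\sum_{a,b}y_a\tilde A_{ab}^2=\sum_{a,b}\frac{2y_ay_b}{y_a+y_b}\tilde D_{ab}^2=\sum_{a,b}\frac{\tilde D_{ab}^2}{1+(\Lambda_a+\Lambda_b)/(2\chi)}.$$

The coefficient of $\tilde D_{ab}^2$ is at most both $h(x_a)$ and $h(x_b)$. Comparison with (8) completes the proof. □

The dominating extractor depends on neither $W$ nor $D$, so it serves all classes at once. This is why $c$ does not enter the guarantees. The concave functions in the middle are what make a good profile computable.

### 4.2 The μ-Measure

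**Theorem 5 (No Loss of Information).** *For every $\rho$, one can compute in polynomial time a nested extractor of rate at most $(2\chi+1)\rho$ whose average μ-measure is at least $\bar\mu(\rho)$.*

**Proof.** Let $D_i=\Sigma_i-\Sigma_W$ and $W_i(u)=\Sigma_W+uD_i$. The second derivative of $-\log|TW_i(u)T^{\mathsf T}|$ is $Q_{W_i(u),D_i}(T)$. In Taylor's formula, the first-order terms cancel because $\sum_ip_iD_i=0$. Hence

$$\mu_C(T)=\frac12\sum_ip_i\int_0^1(1-u)\,Q_{W_i(u),D_i}(T)\,du.$$

Replacing $Q$ by $\hat Q$ defines a concave function $\hat\mu_C(X)$. Let $X$ maximize it over $\mathcal X_\rho$. By Theorem 4,

$$\bar\mu_C(\rho)\le\hat\mu_C(X)\le\mu_C[h(X)].$$

At each threshold $t$, join the features of $h(X)$ with those of the nested LDA extractor of rate $\rho$. The result is nested and has rate at most $(2\chi+1)\rho$. By monotonicity of both terms in (5), its value is at least $\bar\mu_B(\rho)+\bar\mu_C(\rho)\ge\bar\mu(\rho)$. □

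There is also a guarantee for a single, nonrandom matrix. Let $\ell(T)=\mu(I)-\mu(T)$ be the information that $T$ discards, and let $\ell^*(m)$ be its minimum over $m$ features.

**Corollary 1.** *For every $m$ and $0<t<1$, one can compute in polynomial time a matrix $T$ with at most $(2\chi+1)m/t$ rows and*

$$\ell(T)\le\frac{\ell^*(m)}{1-t}.$$

**Proof.** Apply Theorem 5 with $\rho=m$ and fix the threshold at $t$. As a function of the threshold, the dimension is nonincreasing, with integral at most $(2\chi+1)m$. The loss is nonnegative and nondecreasing, with integral at most $\ell^*(m)$. Restrict the first integral to $(0,t)$ and the second to $(t,1)$. □

### 4.3 The Bayes Error

Suppose that $k$ independent observations come from one unknown class, as with successive snapshots of a sensor array. Let $\varepsilon_k^*(\rho)$ be the infimum of the Bayes error over all sets of at most $\rho k$ linear features of the entire record. The optimal exponent is

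$$\mathcal E^*(\rho)=\limsup_{k\to\infty}-\frac1k\log\varepsilon_k^*(\rho).$$

A profile $Y$ with ordered eigenvalues $y_l$ defines the following scheme.

1. Apply across the observations an orthogonal $k\times k$ matrix with first row $k^{-1/2}(1,\dots,1)$. In class $i$, this gives independent vectors with covariance $\Sigma_i$. The first has mean $\sqrt k\,\mathbf m_i$, and the others have mean zero.
2. Keep the first vector in full.
3. For each $l$, keep the first $l$ eigenvector coordinates of a separate group of $\lfloor(k-1)(y_l-y_{l+1})\rfloor$ remaining vectors.

The scheme uses at most $k\operatorname{tr}Y+n$ features. Let $\mathcal E[Y]$ be the lower limit of $-\frac1k\log$ of its Bayes error.

**Theorem 6 (Bayes Error Exponent).** *For any number of Gaussian classes and any $\rho$:*

*(i) There is a profile $Y$ with $\operatorname{tr}Y\le2\chi\rho$ and $\mathcal E[Y]\ge\mathcal E^*(\rho)$.*

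*(ii) For every integer $N\ge1$, one can compute in polynomial time a profile $Y$ with*

$$\operatorname{tr}Y\le2\chi N^2\rho,\qquad\mathcal E[Y]\ge\Big(\frac N{N+1}\Big)^2\mathcal E^*(\rho).$$

**Proof.** Fix a pair $i<j$, and put $d=\mathbf m_i-\mathbf m_j$, $D=\Sigma_j-\Sigma_i$, and $W(u)=\Sigma_i+uD$. For a fixed $T$, let $f_i,f_j$ be the densities of the features, and let $C_{ij}(s)=-\log\int f_i^sf_j^{1-s}$. Write $\bar d=\mathbf 1_k\otimes d$ and $\psi(u)=\log|T\bar W(u)T^{\mathsf T}|$. The Gaussian formula for the Chernoff distance [4] reads

$$C_{ij}(s)=\frac{s(1-s)}2\,\bar d^{\mathsf T}\Pi_{W(s)}\bar d+\frac12\big[\psi(s)-(1-s)\psi(0)-s\psi(1)\big].\tag{9}$$

Since $-\psi''(u)=kQ_{W(u),D}(T)$, the bracket equals $k\int_0^1g(s,u)Q_{W(u),D}(T)\,du$, where $g(s,u)=\min(s,u)-su\ge0$. Define

$$\Psi_{ijs}(X)=\frac{s(1-s)}2\,d^{\mathsf T}W(s)^{-1}d+\frac12\int_0^1g(s,u)\,\hat Q_{W(u),D}(X)\,du,$$

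$$\Gamma(X)=\min_{i<j}\ \max_{0\le s\le1}\Psi_{ijs}(X).$$

Each $\Psi_{ijs}$ is nonnegative, nondecreasing, and concave in $X$. It is also concave in $s$. Indeed, $g(\cdot,u)$ is concave, and simultaneous diagonalization writes the first term as a nonnegative combination of the concave functions $s(1-s)/(1-s+s\lambda)$, $\lambda>0$.

*Converse.* Let $T$ have at most $\rho k$ rows and profile $X$. Theorem 4 and $\Pi_W\preceq\bar W^{-1}$ give $C_{ij}(s)\le k\Psi_{ijs}(X)$. Choose the pair attaining $\Gamma(X)$, and let $s\in(0,1)$ maximize $C_{ij}$.

We use the tilting argument of [20]. Under the density proportional to $f_i^sf_j^{1-s}$, the variable $\xi=\log(f_i/f_j)$ has mean $-C_{ij}'(s)=0$ and variance $-C_{ij}''(s)$. By (9), this variance is $O(k)$ uniformly in $T$ and $s$, since all covariances involved have spectra in $[\alpha,\beta]$. Jensen's inequality gives

$$\int\min(f_i,f_j)\ge e^{-C_{ij}(s)}\,\mathbb Ee^{-|\xi|}\ge e^{-k\Gamma(X)-O(\sqrt k)}.$$

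The Bayes error is at least $\min(p_i,p_j)$ times this integral. Therefore,

$$\mathcal E^*(\rho)\le\max_{X\in\mathcal X_\rho}\Gamma(X).\tag{10}$$

*Achievability.* Use the scheme with $Y=h(X)$. Chernoff distances at a fixed $s$ add over independent vectors. The first vector contributes at least $k$ times the first term of $\Psi_{ijs}(X)$. By Theorem 4, the others contribute at least $k$ times the second term, less $O(1)$. The Bayes error is at most $\sum_{i<j}\exp(-\max_sC_{ij}(s))$, so

$$\mathcal E[h(X)]\ge\Gamma(X).\tag{11}$$

Together, (10) and (11) prove (i).

*Computation.* The maximum over $s$ may prevent $\Gamma$ from being concave, so we use a disjunctive relaxation in the manner of [21]. Let $\theta=N/(N+1)$ and $\mathcal S=\{1/(N+1),\dots,N/(N+1)\}$.

On $\mathcal S$, the function $s\mapsto\Psi_{ijs}(X)$ attains at least $\theta$ times its maximum. To see this, let an interior maximizer $s^*$ lie between consecutive multiples $a<b$ of $1/(N+1)$. By concavity, the values at $a$ and $b$ are at least the fractions $a/s^*$ and $(1-b)/(1-s^*)$ of the maximum. The larger fraction is at least $a+1-b=\theta$, and its endpoint belongs to $\mathcal S$.

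For a target $e$, seek $X\in\mathcal X_\rho$ together with numbers $\lambda_{ijs}\ge0$ and matrices $V_{ijs}$, for $i<j$ and $s\in\mathcal S$, such that

$$\sum_s\lambda_{ijs}=1,\quad0\preceq V_{ijs}\preceq\lambda_{ijs}I,\quad V_{ijs}\preceq X,\quad\lambda_{ijs}\big[\Psi_{ijs}(V_{ijs}/\lambda_{ijs})-e\big]\ge0.\tag{12}$$

The last expression is read as zero when $\lambda_{ijs}=0$. It is the perspective of a concave function, so (12) is a convex problem. It is feasible for $e=\theta\mathcal E^*(\rho)$: take a maximizer $X$ in (10), give weight 1 to each pair's best grid point, and put $V_{ijs}=\lambda_{ijs}X$. Find the largest feasible $e$ by bisection.

In any solution, each pair has an $s$ with $\lambda_{ijs}\ge1/N$. The matrix $U=V_{ijs}/\lambda_{ijs}$ then satisfies $U\preceq I$, $U\preceq NX$, and $\Psi_{ijs}(U)\ge e$. Since $x/(1+x)$ is operator monotone,

$$X':=N^2X(I+N^2X)^{-1}\succeq NU(I+NU)^{-1}\succeq\theta U.$$

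Hence $\Psi_{ijs}(X')\ge\Psi_{ijs}(\theta U)\ge\theta e$. This holds for every pair, so $\Gamma(X')\ge\theta^2\mathcal E^*(\rho)$. Also $\operatorname{tr}X'\le N^2\rho$. By (11), $Y=h(X')$ proves (ii). □

The benchmark here is the true multiclass Bayes error of arbitrary linear features of the whole record. For a fixed number of classes, one can instead enumerate the grid points of all pairs and maximize $\min_{i<j}\Psi_{ijs_{ij}}$ for each choice. This attains $\theta\mathcal E^*(\rho)$ at rate $2\chi\rho$.

## 5 Discussion

### 5.1 Optimization

Polynomial time means that the stated guarantee is met up to an additive error $\delta$. For Theorem 2, the cost is polynomial in the input length and $\log(1/\delta)$. For Section 4, it is polynomial in the input length, $\chi$, $N$, and $1/\delta$.

To verify the latter, diagonalize $W^{1/2}\hat J_W(X)W^{1/2}$, with eigenvalues $\nu_a$, and let $D'$ be $W^{-1/2}DW^{-1/2}$ in this basis. Problem (7) then separates over pairs of entries and gives

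$$\hat Q_{W,D}(X)=\sum_{a,b}\frac{2\nu_a\nu_b}{\nu_a+\nu_b}(D'_{ab})^2,$$

with $0/0=0$. In the same basis, a minimizer is bounded entrywise by $|D'_{ab}|$. After scaling to $\alpha=1$, it follows that $\hat Q$ is Lipschitz in $X$ and $W$, with constants polynomial in $n$ and $\chi$ for the matrices $D$ used above. The integrals can thus be evaluated by Riemann sums, and the ellipsoid method applies [22].

The rounding inequalities hold for every feasible profile. A numerical solution may therefore be replaced by a nearby matrix with known eigenvectors, and no eigenvalue gap is needed.

### 5.2 Sharpness

The factor in Theorem 4 must grow linearly with $\chi$. Suppose that a nested extractor, whose profile has eigenpairs $(y_l,w_l)$, dominates projection onto a uniformly random line for every $W$. Take $W=\alpha I+(\beta-\alpha)w_lw_l^{\mathsf T}$. Then $w_l^{\mathsf T}J_Ww_l$ equals $y_l/\beta$ for the nested extractor and $(1-o(1))/(n\alpha)$ for the random line, as $n\to\infty$. The nested extractor must therefore have rate at least $(1-o(1))\chi$.

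We do not know whether every efficient method must lose a factor that grows with $\kappa$. The best constant as $\kappa\to1$ is also open. Unless P = NP, it lies between $1+\delta_0$ and 2.

### 5.3 Limitations

The class distributions are treated as known, and no experiments are reported. The results of Section 4 are informative only when the enlarged feature budget is below $n$. Theorem 6 concerns repeated observations and does not approximate the Bayes error of a single observation.

## 6 Conclusion

For any number of heteroscedastic classes, convex optimization followed by one eigendecomposition gives an ordered list of features that is provably competitive with the global optimum. The price depends only on the conditioning of the class covariances. It is logarithmic when paid in the μ-measure and linear when paid in the number of features. The underlying domination theorem also yields features that approach the optimal Bayes error exponent.

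## Appendix I: Proof of Proposition 1

Both appendices use the following construction. Take symmetric matrices $B_a$ and vectors $b_r$, all of norm at most 1, and a small constant $\eta>0$. Form the $c$ equiprobable classes

$$\mathcal N(0,\,I\pm\eta B_a),\qquad\mathcal N(\pm\eta b_r,\,I-\eta^2b_rb_r^{\mathsf T}).$$

Then $\Sigma=I$ and $\kappa,\chi\le(1+\eta)/(1-\eta)$. Put $P=T^{\mathsf T}T$ and pair the two signs in (2). Since $x\le-\log(1-x)\le x/(1-\eta^2)$ on $[0,\eta^2]$,

$$q(P)\le\frac{2c}{\eta^2}\,\mu(T)\le\frac{q(P)}{1-\eta^2},\qquad q(P)=\sum_a\|PB_aP\|_F^2+2\sum_r\|Pb_r\|^2.\tag{13}$$

Given a graph, use one matrix $B_{uv}=e_ue_v^{\mathsf T}+e_ve_u^{\mathsf T}$ for each edge, and no vectors. Then

$$q(P)=2\sum_{\text{edges }uv}(P_{uu}P_{vv}+P_{uv}^2).\tag{14}$$

The eigenvalues of $B_{uv}$ lie in $\{0,\pm1\}$, and $B_{uv}^2=e_ue_u^{\mathsf T}+e_ve_v^{\mathsf T}$. Hence $\sum_ip_i\varphi(\Sigma_i)$ is an increasing affine function of the diagonal degree matrix.

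Let the graph consist of a clique on $s+1\ge3$ vertices and $s(s+1)$ disjoint stars with $s+1$ leaves each, so that $n=(s+1)^3$. The ranking begins with the span of the star centers, and every subspace of this span has $q=0$. A longer truncation contains all the centers. By (14), the star edges then contribute at most $2\operatorname{tr}P$, and the clique edges at most $s(s+1)\le\operatorname{tr}P$. Thus every truncation has $q\le3\operatorname{tr}P$. The $m=s+1$ clique coordinates have $q=sm$, and (13) completes the proof. ■

## Appendix II: Proof of Proposition 2

(i) Let $d_m$ be the largest number of edges spanned by $m\ge2$ vertices of a graph. Under the exponential time hypothesis, $d_m$ has no polynomial-time constant-factor approximation [23]. By (13), it suffices to show that the maximum of (14) over rank-$m$ projectors lies between $2d_m$ and $128d_m$.

Coordinate projectors give the lower bound. For the upper bound, $P_{uv}^2\le P_{uu}P_{vv}$ gives $q(P)\le4\sum_{uv}P_{uu}P_{vv}$. Select each vertex $u$ independently with probability $P_{uu}/4$. Given that both ends of an edge are selected, Markov's inequality shows that at most $m$ vertices are selected with probability at least $1-m/(4(m-1))\ge1/2$. Hence $d_m\ge\frac1{32}\sum_{uv}P_{uu}P_{vv}$, as required.

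(ii) The maximum cut of a cubic graph is NP-hard to approximate within some constant factor [24]. Our reduction uses a second-order effect analogous to superexchange in magnetism. Let $G$ be the adjacency matrix. In (13), use $B_v=e_ve_v^{\mathsf T}$ for each vertex and $b_{uv}=\tau(e_u+e_v)$ for each edge, where $\tau$ is a small rational constant. Put $\gamma=2\tau^2$, and let $P_o$ be the off-diagonal part of $P$. Since $\sum_vP_{vv}^2=\operatorname{tr}P-\|P_o\|_F^2$,

$$\mathcal L(P):=q(P)-(1+3\gamma)\operatorname{tr}P=\gamma\operatorname{tr}(GP)-\|P_o\|_F^2.$$

We claim that, with an absolute implied constant,

$$\max_P\mathcal L(P)=\tfrac12\gamma^2\operatorname{maxcut}(G)+O(\gamma^3n).\tag{15}$$

For a coordinate projector $E$, let $E'=I-E$ and $G_E=EGE'+E'GE$. Then $\|G_E\|_F^2$ is twice the size of the corresponding cut.

For the upper bound, obtain $E$ by rounding the diagonal of $P$ to the nearest values in $\{0,1\}$, and let $\Delta=P-E$. Then

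$$\|\Delta\|_F^2=\sum_v\min(P_{vv},1-P_{vv})\le2\sum_vP_{vv}(1-P_{vv})=2\|P_o\|_F^2.$$

The identity $P^2=P$ gives $E\Delta E=-E\Delta^2E$ and $E'\Delta E'=E'\Delta^2E'$. Since $G$ has zero diagonal and norm 3,

$$\operatorname{tr}(GP)=\operatorname{tr}(G\Delta)\le\|G_E\|_F\|P_o\|_F+3\|\Delta\|_F^2.$$

Completing the square gives $\mathcal L(P)\le\gamma^2\|G_E\|_F^2/(4(1-6\gamma))$.

For the lower bound, let $E$ describe a maximum cut, and take $P=e^SEe^{-S}$ with the skew-symmetric matrix $S=\frac\gamma2(G_EE-EG_E)$. Then $P=E+\frac\gamma2G_E+O(\gamma^2)$ in operator norm. Hence $\mathcal L(P)=\frac14\gamma^2\|G_E\|_F^2+O(\gamma^3n)$, which proves (15).

Finally, let $\bar q(\rho)$ be the optimal average of $q$ at rate at most $\rho$. Then $\bar q\le2n$, and

$$\max_P\mathcal L(P)=\max_{\rho\in\{0,\dots,n\}}\big[\bar q(\rho)-(1+3\gamma)\rho\big].$$

By (13) and (15), approximations of $\bar\mu$ within a factor $1+\delta_0$ determine the maximum cut within $O(\gamma+(\delta_0+\eta^2)/\gamma^2)\,n$. The maximum cut is at least $3n/4$. Choosing $\gamma$, and then $\eta$ and $\delta_0$, sufficiently small completes the reduction. ■
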